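# The Accuracy of the Evidence Approximation for Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evidence approximation fixes a regularization constant at its most probable value instead of integrating over it. For a Gaussian likelihood, MacKay (1999) showed to leading order that scalar predictions are then accurate in all directions but one. He expected this to extend to predictions of dimension much less than $\sqrt\gamma$, where $\gamma$ is the number of well-determined parameters.

We prove a non-asymptotic theorem for every log-concave likelihood, with any number of parameters. Across an evidence peak of width of order $\gamma^{-1/2}$, once $O(r/\varepsilon^2)$ directions are set aside, every $r$-dimensional prediction is correct to within $\varepsilon$ posterior standard deviations in Wasserstein distance. This holds for $\varepsilon$ down to order $\sqrt{r/\gamma}$. Both orders are optimal, so the limiting dimension is $\gamma$ rather than $\sqrt\gamma$. Without log-concavity the conclusion is false.

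## 1 Hyperparameters beyond the linear model

A model with a Gaussian prior on its $k$ parameters $w$ usually has an unknown prior precision $\alpha$. Exact prediction averages over $\alpha$. The evidence approximation, or empirical Bayes method, substitutes the value $\alpha_{\rm MP}$ that maximizes $P(D|\alpha)$. The two posteriors over $w$ can be almost mutually singular, so the useful question is which predictions are affected.

MacKay (1999, Theorem 1) treats a Gaussian likelihood. He assumes that the posterior of $\log\alpha$ is Gaussian with variance $1/(\kappa\gamma)$, where $\kappa$ is of order one, and expands in $1/\gamma$. A scalar prediction $g\cdot w$ then has error $O(\gamma^{-1/2})$, except in one direction. He anticipates, without proof, extensions to predictions of dimension $r\ll\sqrt\gamma$ and to more complicated likelihoods. His calculation depends on the explicit diagonal form of the posterior.

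Other comparisons of the two methods are mostly asymptotic. Kass and Steffey (1989) derive variance corrections for conditionally independent models. Petrone *et al.* (2014) and Rizzelli *et al.* (2024) prove merging in total variation for regular parametric models, and Rousseau and Szabó (2017) compare nonparametric contraction rates. Scott and Berger (2010) show that the joint posteriors need not merge as the dimension grows. The closest recent result is that of Lee and Deb (2026). For Gaussian regression with a random design, an i.i.d. prior, and $k=o(n^{2/3})$ for $n$ observations, they identify the scalar projections on which an empirical Bayes posterior merges with the oracle posterior.

Here the likelihood is only assumed to be log-concave, and the data are fixed and arbitrary. We determine, up to universal constants, how many directions can be exceptional and how large $r$ can be. The central idea is that a log-concave posterior cannot change shape quickly with $\alpha$ unless the log evidence is strongly curved. A given curvature can account for only a limited number of sensitive directions.

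## 2 The model and the measure of error

Let $L(w)=P(D|w)$ be log-concave on $\mathbb R^k$ and positive on a set of positive volume. It need not be smooth. Examples include logistic, probit, softmax and Poisson regression, regression with Laplace noise, and any of these under convex constraints. The prior is ${\rm Normal}(0,I/\alpha)$.

Put $t=\log\alpha$ and $q=\alpha|w|^2/2$. The posterior given $\alpha$ is $\mu_t\propto Le^{-q}$, with mean $m_t$ and covariance $\Sigma_t$. The log evidence is $\ell(t)=\log P(D|\alpha)$. Since $L$ grows at most exponentially, we may differentiate under the integral:

$$\ell'=\tfrac k2-\mathbb Eq,\qquad \ell''={\rm Var}\,q-\mathbb Eq,\qquad m_t'=-{\rm Cov}(w,q).\tag1$$

Let $\alpha_{\rm MP}$ be any stationary point of the evidence, and rescale $w$ so that $\alpha_{\rm MP}=1$. By (1), the number of well-determined parameters satisfies the usual identity

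$$\gamma\equiv k-{\rm Trace}\,\Sigma_0=|m_0|^2 .\tag2$$

The *evidence approximation* is $\mu_0$. The *true posterior* is $P=\int\mu_t\,\pi(dt)$, where $\pi$ is the posterior of $t$. We study the error made by fixing $\alpha$; no further Gaussian approximation of $\mu_0$ is made.

Write $W$ for the quadratic Wasserstein distance and $G\mu$ for the law of $Gw$ under $\mu$.

**Definition 1** *An $r\times k$ matrix $G$ is* standardized *if $G\Sigma_0G^{\mathsf T}=I_r$. Its error at $t$ is $\mathcal E_t(G)=W(G\mu_t,G\mu_0)$.*

Any $r$ linearly independent linear predictions can be standardized. The error is a total over the $r$ components, in units of posterior standard deviations. For nearby scalar Gaussians, $\mathcal E_t^2$ has the same order as the cross-entropy used by MacKay.

**Definition 2** *For an interval $T=[t_-,t_+]$ containing $0$, of length $0<h\le\frac12$, let*

$$A=1+h^2\gamma+h\,\big(\ell'(t_-)-\ell'(t_+)\big)_+ .\tag3$$

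Section 6.1 shows that under MacKay's assumption $h$ is of order $\gamma^{-1/2}$ and $A$ is of order one.

Let $P_T$ be the true posterior conditioned on $t\in T$. It differs from $P$ by at most $\pi(T^c)$ in total variation. By convexity of $W^2$, whatever the prior on $\alpha$,

$$W^2(GP_T,G\mu_0)\le\mathbb E_\pi\big[\mathcal E_t(G)^2\,\big|\,t\in T\big].\tag4$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Four examples

### 3.1 A Gaussian likelihood

With $\delta=e^t-1$, we have $\Sigma_t=(I+\delta\Sigma_0)^{-1}\Sigma_0$ and

$$m_t=m_0-\delta\Sigma_0m_0+\delta^2\Sigma_0^2(I+\delta\Sigma_0)^{-1}m_0 .$$

Since $\Sigma_0\preceq I$, the eigenvalues of $G\Sigma_tG^{\mathsf T}$ lie in $[e^{-h},e^h]$ for standardized $G$ and $t\in T$. If $G\Sigma_0m_0=0$, then (2) gives $\mathcal E_t(G)\le C(h\sqrt r+h^2\sqrt\gamma)$. This is MacKay's single exceptional direction, now for all $r\ll h^{-2}$.

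### 3.2 Unmeasured parameters

Append to any model some parameters on which $L$ does not depend. This leaves $\ell$, $\gamma$ and $A$ unchanged. A standardized $G$ that involves only these parameters has $G\mu_t={\rm Normal}(0,e^{-t}I_r)$, so

$$\mathcal E_t(G)=\sqrt r\,|e^{-t/2}-1| .\tag5$$

Averaging over $t$ does not remove the effect. The norm of a standard Gaussian vector has variance at most $1$ and mean at least $\sqrt{r-1}$. Comparing the standard deviations of $|Gw|$ therefore gives

$$W(GP_T,G\mu_0)\ge\sqrt{r-1}\;{\rm sd}_\pi(e^{-t/2}\mid t\in T)-1 .\tag6$$

### 3.3 A funnel

Fix an integer $p\ge6$ and a number $b\ge1$. Let $w=(x,u,z)\in\mathbb R^p\times\mathbb R\times\mathbb R^J$, and put $\rho=1+b(1-|z|^2/J)$. Define

$$L(w)=\exp\Big(-\frac{J|x-\mathbf 1|^2}{2\rho}-\frac{(u-d)^2}2\Big)\quad\text{if }\rho>0,$$

and $L=0$ otherwise, where $\mathbf 1=(1,\dots,1)$. The function $|x-\mathbf 1|^2/\rho$ is convex in $(x,\rho)$ and nonincreasing in $\rho$, and $\rho$ is concave in $z$. So $L$ is log-concave.

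Put $\tau=e^{-t}$. After integrating over $x$ and $u$, the evidence is proportional to

$$\mathbb E\Big[\Big(\frac{\rho_+}{\tau+\rho_+/J}\Big)^{p/2}\exp\Big(-\frac{p}{2(\tau+\rho_+/J)}\Big)\Big]\;\frac{\exp\big(-d^2/(2+2\tau)\big)}{\sqrt{1+\tau}},$$

where now $\rho=1+b(1-\tau\chi_J^2/J)$. Let $J\to\infty$. Then $\rho\to\rho_t=1+b(1-e^{-t})$ in probability. On a neighbourhood of $[0,\frac12]$, and up to an additive constant, $\ell$ converges with two derivatives to

$$\ell_\infty(t)=\frac p2\log\rho_t+\frac p2(t-e^t)-\frac12\log(1+e^{-t})-\frac{d^2}{2(1+e^{-t})}.$$

Here $\ell_\infty'(0)=pb/2+1/4-d^2/8$ and $\ell_\infty''(0)<0$. So we can choose $d=d_J$, with $d_J^2\to4pb+2$, to make $t=0$ exactly a local maximum of $\ell$. Then $\gamma\to p+pb+\frac12$, and $|\ell''|\le Cpb^2$ on $[0,\frac12]$ for large $J$.

Given $z$, the vector $x$ is Gaussian with precision $J/\rho+\alpha$ and mean $\mathbf 1\,J/(J+\alpha\rho)$. Hence $\sqrt J(x-\mathbf 1)$ converges in $W$ to ${\rm Normal}(0,\rho_tI_p)$. For $T=[0,h]$ we obtain

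$$A\le1+Cpb^2h^2,\qquad \mathcal E_t(G)\to\sqrt r\,(\sqrt{\rho_t}-1),\tag7$$

uniformly over standardized $G$ that involve only $x$. All $p$ directions are sensitive to $\alpha$, so removing a single direction is no longer enough.

### 3.4 A likelihood that is not log-concave

Omit $u$, and take $L=\rho^{-p/2}\exp(-J|x-\mathbf 1|^2/2\rho)$ with $\rho=\varphi(|z|^2/J)$. Here $\varphi$ is smooth with values in $[1,4]$, $\varphi(1)=1$, and $\varphi=4$ outside a very small neighbourhood of $1$.

The same calculation gives $\ell_\infty=\frac p2(t-e^t)$, $\alpha_{\rm MP}\to1$ and $\gamma\to p$. So for large $p$ the evidence has a nearly Gaussian peak of variance $2/\gamma$. But $\sqrt J(x-\mathbf 1)$ has limiting covariance $\varphi(e^{-t})I_p$. Under a flat prior on $t$, the evidence approximation therefore understates the variance by a factor close to four in *every* well-determined direction.

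## 4 Log-concave distributions in many dimensions

We use six known facts.

**(F1)** If $\mu$ has density $e^{-\alpha|w|^2/2}$ times a log-concave function, then ${\rm Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2$ (Brascamp and Lieb 1976). So $\mu$ and all its exponential tilts have covariance at most $I/\alpha$, and $\log\mathbb Ee^{a\cdot(w-\mathbb Ew)}\le|a|^2/2\alpha$. By the variational formula for relative entropy, this last bound implies

$${\rm KL}(\nu\|\mu)\ge\tfrac\alpha2\,|\mathbb E_\nu w-\mathbb E_\mu w|^2 .\tag8$$

**(F2)** Linear images and convolutions of log-concave laws are log-concave. A centred log-concave scalar $X$ of variance at most $4$ satisfies $\log\mathbb Ee^{\theta X}\le C\theta^2$ for $|\theta|\le c$ (see Brazitikos *et al.* 2014).

**(F3)** Every log-concave law with covariance $\Gamma$ satisfies ${\rm Var}f\le C\|\Gamma\|_{\rm op}\,\mathbb E|\nabla f|^2$. This is the recently proved Kannan–Lovász–Simonovits conjecture (Bizeul *et al.* 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan 2026). A proof is also due to Song and Zhang.

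**(F4)** A log-concave density on $\mathbb R^n$ with covariance $\Gamma$ is bounded by $C^n(\det\Gamma)^{-1/2}$. This is the slicing theorem (Klartag and Lehec 2025) in its standard functional form. Since Gaussians maximize entropy, the entropy of such a density is within $Cn$ of $\frac12\log\det\Gamma$.

**(F5)** Let $e^{-U}$ be a smooth positive probability density, and let $\mathcal Lu={\rm Trace}\,\nabla^2u-\nabla U\cdot\nabla u$. For $u\in C_c^\infty$ and smooth $f$,

$$\mathbb E[f\mathcal Lu]=-\mathbb E[\nabla f\cdot\nabla u],\qquad \mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|_{\rm HS}^2+\mathbb E[\nabla u^{\mathsf T}\nabla^2U\,\nabla u].$$

The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin *et al.* 2004). Indeed, a function $f$ orthogonal to all of them is smooth with $\mathcal Lf=0$. Then $\mathbb E|\nabla(\chi f)|^2=\mathbb Ef^2|\nabla\chi|^2$ for cutoffs $\chi$, so $f$ is constant.

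**(F6)** Suppose a weakly continuous family of laws $\nu_t$ with finite second moments, and a Borel field $v_t$, satisfy $\frac d{dt}\int F\,d\nu_t=\int\nabla F\cdot v_t\,d\nu_t$ for all $F\in C_c^\infty$. Then $W(\nu_a,\nu_b)\le\int_a^b\|v_t\|_{L^2(\nu_t)}dt$ (Ambrosio *et al.* 2008, Theorem 8.3.1). By taking conditional expectations, the same holds for a block of coordinates and the corresponding block of $v_t$.

## 5 How the posterior moves with $\alpha$

Define

$$M(t)=\alpha|m_t|^2,\qquad \Delta(t)=\tfrac12M(t)-\ell''(t).$$

We show that $\Delta$ is nonnegative and controls the speed at which predictions change shape.

### 5.1 The curvature of the evidence

The first lemma follows the proof of the (B)-theorem by Cordero-Erausquin *et al.* (2004), keeping track of the mean and of an additional quadratic term.

**Lemma 1** *Let $w$ have density proportional to $\exp(-V(w)-q-|Bw|^2/2)$, where $V$ is convex and $B$ is a matrix. Let $m$ and $\Sigma$ be its mean and covariance. For all vectors $a$ and $\zeta$,*

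$${\rm Var}(q+a\cdot w+\zeta\cdot Bw)\le\tfrac\alpha2{\rm Trace}\,\Sigma+\alpha^{-1}|\alpha m+a|^2+|\zeta|^2 .$$

**Proof:** The claim involves only moments. By Moreau regularization, mollification and dominated convergence, we may take $V$ finite and smooth. Let $f$ be the function on the left. By (F5), ${\rm Var}f$ is at most the supremum over $u\in C_c^\infty$ of

$$\mathbb E\big[\,2(\alpha w+a)\cdot\nabla u+2\zeta\cdot B\nabla u-\|\nabla^2u\|_{\rm HS}^2-\alpha|\nabla u|^2-|B\nabla u|^2\,\big].$$

The terms containing $B$ contribute at most $|\zeta|^2$. Write $\nabla u=\bar v+v$ with $\bar v=\mathbb E\nabla u$. By (F1), $\mathbb E\|\nabla^2u\|_{\rm HS}^2\ge\alpha\mathbb E|v|^2$. So the other terms contribute at most

$$2\alpha\,\mathbb E\big[(w-m)\cdot v-|v|^2\big]+2(\alpha m+a)\cdot\bar v-\alpha|\bar v|^2 .$$

Maximizing over $v$ and $\bar v$ gives the claim. ∎

Take $B=0$ and $\zeta=0$, and use (1). This gives $0\le\Delta+2a\cdot(m_t+m_t')+|a|^2/\alpha$ for every $a$. Hence, for every log-concave likelihood and every $t$,

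$$\Delta(t)\ge\alpha\,|m_t+m_t'|^2\ge0 .\tag9$$

**Lemma 2** *We have $h\int_T\Delta\le3A$ and $h^2\max_TM\le13A$.*

**Proof:** Put $X=h\int_T\Delta$. By (9), $|(e^tm_t)'|\le e^{t/2}\sqrt\Delta$. Integrating from $0$, and using (2) and Cauchy–Schwarz, gives $\sqrt M\le e^{h/2}(\sqrt\gamma+\sqrt X)$. So $M\le2e^h(\gamma+X)$ on $T$. By the definition of $\Delta$,

$$X\le h^2e^h(\gamma+X)+h\big(\ell'(t_-)-\ell'(t_+)\big).$$

Since $e^h<1.65$ and $h^2e^h<0.42$, we get $X\le3A$. The bound on $M$ follows. ∎

### 5.2 What a few predictions reveal about the parameters

Revealing $n$ predictions moves the posterior mean of the whole vector $w$ by only $O(\sqrt n)$ prior standard deviations, however large $k$ is. The proof uses the stochastic localization and the third-moment estimate of Eldan (2013); see also Klartag (2023, section 3).

**Lemma 3** *Let $w\sim\mu_t$, and let $G$ be $n\times k$ of rank $n$. Then $\alpha\,\mathbb E\big|\mathbb E[w|Gw]-m_t\big|^2\le Cn$.*

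**Proof:** Rescale so that $\alpha=1$, and put $x=Gw$. Observe $\theta_s=sw+B_s$ for $0\le s\le1$, where $B_s$ is an independent Brownian motion. Given the observations up to time $s$, the law of $w$ is proportional to $e^{\theta_s\cdot w-s|w|^2/2}\mu_t$. It is log-concave, with covariance at most $I$.

Write $\langle\cdot\rangle$ for expectation under this law and a bar for centring. Put $\Gamma_s=\langle\bar x\bar x^{\mathsf T}\rangle$ and $z=\Gamma_s^{-1/2}\bar x$. The filtering equation is $d\langle f\rangle=\langle f\bar w\rangle\cdot d\tilde B$, where $\tilde B$ is a Brownian motion. It gives

$$d\Gamma_s=\sum_i\langle\bar x\bar x^{\mathsf T}\bar w_i\rangle\,d\tilde B_i-\langle\bar x\bar w^{\mathsf T}\rangle\langle\bar w\bar x^{\mathsf T}\rangle\,ds .$$

With $H_j=\langle z_j\,z\bar w^{\mathsf T}\rangle$, Itô's formula yields

$$d\log\det\Gamma_s=\langle|z|^2\bar w\rangle\cdot d\tilde B-\sum_{j=1}^n\Big(|\langle z_j\bar w\rangle|^2+\tfrac12\|H_j\|_{\rm HS}^2\Big)ds .$$

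We have $|\langle z_j\bar w\rangle|\le1$. The vector $(z,\bar w)$ is log-concave on a subspace, with covariance at most $2I$. By (F3),

$$\|H_j\|_{\rm HS}^4=\langle z_j\,z^{\mathsf T}H_j\bar w\rangle^2\le{\rm Var}(z^{\mathsf T}H_j\bar w)\le C\big\langle|H_j\bar w|^2+|H_j^{\mathsf T}z|^2\big\rangle\le C\|H_j\|_{\rm HS}^2 .$$

So the drift is at least $-Cn$. Also $|\langle|z|^2\bar w\rangle|^2\le{\rm Var}|z|^2\le Cn$, so the stochastic integral is a martingale. Therefore $\mathbb E\log\det\Gamma_1\ge\log\det\Gamma_0-Cn$.

Apply (F4) to $x$, and to $x$ given $\theta_1$. It shows that the mutual information between $x$ and $\theta_1$ is at most $Cn$.

Finally, $\theta_1=w+B_1$ satisfies the moment generating function bound of (F1) with $\alpha=\frac12$, and $\mathbb E[\theta_1|x]=\mathbb E[w|x]$. By (8), the same mutual information is at least $\frac14\mathbb E|\mathbb E[w|x]-m_t|^2$. ∎

### 5.3 The speed of the centred predictions

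**Lemma 4** *Let $G$ be $n\times k$ of rank $n$, and let $\eta>0$. Let $\nu_t$ be the law of $G(w-m_t)+\eta Z$, where $w\sim\mu_t$ and $Z$ is an independent standard Gaussian vector. There is a Borel field $v_t$ such that*

$$\frac d{dt}\int F\,d\nu_t=\int\nabla F\cdot v_t\,d\nu_t$$

*whenever $F$ is smooth and $F,\nabla F$ grow at most polynomially, and*

$$\|v_t\|_{L^2(\nu_t)}^2\le C\big(\|G\Sigma_tG^{\mathsf T}\|_{\rm op}+\eta^2\big)\big(\Delta(t)+n\big).\tag{10}$$

The important feature is that $\Delta$ is not multiplied by $n$: all the predictions share it.

The proof uses the local form of Prékopa's theorem (Ball *et al.* 2003; Cordero-Erausquin and Klartag 2012). Related stability results are those of Eldan and Klartag (2014) for the Brunn–Minkowski inequality, and of Herscovici *et al.* (2023) and Putterman (2026) for the symmetric (B)-theorem.

**Proof:** The vector $y=Gw+\eta Z$ has a smooth positive log-concave density $p_t\propto e^{-\Phi(\cdot,t)}$, where

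$$\Phi(y,t)=-\log\int L(w)\exp\Big(-\frac{|y-Gw|^2}{2\eta^2}-q\Big)dw .$$

The second derivative of $\Phi$ in a direction $(\xi,1)$ is

$$\frac{|\xi|^2}{\eta^2}+\mathbb E[q|y]-{\rm Var}\Big(q-\frac{\xi\cdot Gw}{\eta^2}\,\Big|\,y\Big).$$

Apply Lemma 1 to the law of $w$ given $y$, with $B=G/\eta$, $\zeta=-\xi/\eta$ and $a=0$. For every $\xi$ we obtain

$$\xi^{\mathsf T}\Phi_{yy}\,\xi+2\,\xi\cdot\Phi_{yt}+\Phi_{tt}\ge-\tfrac\alpha2\big|\mathbb E[w|y]\big|^2 .\tag{11}$$

Let $\psi(y)=\mathbb E[q|y]-\mathbb Eq$. Then $\partial_t\log p_t=-\psi$ and $\nabla\psi=\Phi_{yt}$. Also $\Phi_{tt}=\mathbb E[q|y]-{\rm Var}(q|y)$, so (1) gives $\mathbb E\psi^2-\mathbb E\Phi_{tt}=\ell''$.

Let $\mathcal L$ be the operator of (F5) for $p_t$, and let $u\in C_c^\infty$. Using (11) with $\xi=-\nabla u(y)$,

$$\begin{aligned}\mathbb E(\psi+\mathcal Lu)^2&=\mathbb E\psi^2+\mathbb E\|\nabla^2u\|_{\rm HS}^2+\mathbb E\big[\nabla u^{\mathsf T}\Phi_{yy}\nabla u-2\nabla\psi\cdot\nabla u\big]\\&\ge\mathbb E\|\nabla^2u\|_{\rm HS}^2+\ell''-\tfrac\alpha2\,\mathbb E\big|\mathbb E[w|y]\big|^2\\&\ge\mathbb E\|\nabla^2u\|_{\rm HS}^2-\Delta-Cn .\end{aligned}\tag{12}$$

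The last step uses Lemma 3 and Jensen's inequality, since $\mathbb E[w|y]=\mathbb E[\,\mathbb E[w|Gw]\,|\,y]$.

Choose $u_j\in C_c^\infty$ with $\mathcal Lu_j\to-\psi$ in $L^2$. For $F$ as in the statement,

$$\frac d{dt}\mathbb EF(y)=-\mathbb E[F\psi]=-\lim_j\mathbb E[\nabla F\cdot\nabla u_j].$$

Linear $F$ give $Gm_t'=-\lim_j\mathbb E\nabla u_j$. Hence

$$\frac d{dt}\mathbb EF(y-Gm_t)=\lim_j\mathbb E\big[\nabla F(y-Gm_t)\cdot(\mathbb E\nabla u_j-\nabla u_j)\big].$$

By (F3), applied to each component, and by (12), the squared norms of the fields $\mathbb E\nabla u_j-\nabla u_j$ have upper limit at most the right side of (10). A weak limit, translated by $Gm_t$, has the required properties.

To make the choice measurable in $t$, take the field of least norm. It is obtained by Gram–Schmidt orthogonalization from the gradients of a fixed countable dense family of test functions. ∎

## 6 When the evidence approximation is accurate

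### 6.1 The width of the evidence peak

The evidence enters our bounds only through $h$ and $A$. Suppose first, with MacKay, that the prior on $t$ is flat and the peak is Gaussian with variance $\sigma^2=1/(\kappa\gamma)$. For $T=[-R\sigma,R\sigma]$,

$$h=\frac{2R}{\sqrt{\kappa\gamma}},\qquad A=1+4R^2(1+1/\kappa),\qquad\pi(T^c)\le e^{-R^2/2}.\tag{13}$$

A Gaussian shape is not needed. Suppose that the prior is flat on $[-s,s]$ with $s\le\frac14$, that this interval has posterior mass at least $1-\delta$, and that the posterior density on it is largest at $0$, with value $\pi_0$.

Let $t_+$ and $t_-$ maximize $\ell(t)+\pi_0|t|/\delta$ over $[0,s]$ and $[-s,0]$ respectively. Then $\ell'(t_-)-\ell'(t_+)\le2\pi_0/\delta$. On $[t_+,s]$ the density is at most $\pi_0e^{-\pi_0(t-t_+)/\delta}$, and similarly on the left. Therefore

$$\pi(T^c)\le3\delta,\qquad A\le1+4s^2\gamma+4s\pi_0/\delta .$$

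So for fixed $\delta$, any peak of width $O(\gamma^{-1/2})$ and height $O(\gamma^{1/2})$ has $A=O(1)$.

### 6.2 Error of $r$-dimensional predictive distributions

**Theorem 1** *There are universal constants $C_0$ and $C_1$ with the following property. Let $L$ be any log-concave likelihood, and let $T$, $h$, $A$ be as in Definition 2. Let $r\ge1$ and*

$$C_0\,h\sqrt r\le\varepsilon\le1 .$$

*Then there is a subspace $S\subseteq\mathbb R^k$ with*

$${\rm codim}\,S\le C_1\,\frac{rA}{\varepsilon^2}$$

*such that every standardized $r\times k$ matrix $G$ with rows in $S$ satisfies $\mathcal E_t(G)\le\varepsilon$ for all $t\in T$. In particular, for every prior on $\alpha$ giving positive mass to $T$,*

$$W(GP_T,G\mu_0)\le\varepsilon .$$

**Proof:** Let $\mathcal E_t^\circ(G)$ be the distance between the centred versions of $G\mu_t$ and $G\mu_0$. It is continuous in $(t,G)$, and

$$\mathcal E_t(G)^2=\mathcal E_t^\circ(G)^2+|G(m_t-m_0)|^2 .\tag{14}$$

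We bound the two terms in turn.

*Step 1: removing directions as they fail.* Consider $t\in[0,t_+]$, and put $S_0=\mathbb R^k$ and $t_0=0$. Suppose that some standardized $r\times k$ matrix with rows in $S_{j-1}$ has $\mathcal E_t^\circ\ge\varepsilon/2$ at some time. By compactness there is a first such time $t_j$, attained by a matrix $G_j$. Let $S_j$ consist of the vectors of $S_{j-1}$ that are $\Sigma_0$-orthogonal to the rows of $G_j$. Stop when no such matrix exists, say after $N$ steps. Then $t_1\le\dots\le t_N$.

For $t\le t_j$, every standardized $r\times k$ matrix with rows in $S_{j-1}$ has $\mathcal E^\circ_t\le\varepsilon/2$. Every $g\in S_{j-1}$ with $g^{\mathsf T}\Sigma_0g=1$ is a row of such a matrix. So

$$g^{\mathsf T}\Sigma_tg\le4\,g^{\mathsf T}\Sigma_0g\qquad(g\in S_{j-1},\ 0\le t\le t_j).\tag{15}$$

*Step 2: counting the failures.* Fix $\eta=\varepsilon/(8\sqrt r)$. On $[t_{j-1},t_j]$, apply Lemma 4 to the matrix formed by stacking $G_j,\dots,G_N$. This matrix is standardized and has its rows in $S_{j-1}$. Let $\omega_i(t)$ be the $L^2$ norm of the block of $v_t$ belonging to $G_i$, and set $\omega_i(t)=0$ for $t>t_i$. By (10) and (15),

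$$\sum_{i=1}^N\omega_i(t)^2\le C\big(\Delta(t)+Nr\big).$$

The added noise moves each $r$-dimensional law by at most $\eta\sqrt r=\varepsilon/8$. Since $\mathcal E^\circ_{t_i}(G_i)\ge\varepsilon/2$, (F6) gives $\int_0^{t_+}\omega_i\,dt\ge\varepsilon/4$ for every $i$. Square, apply Cauchy–Schwarz, sum over $i$, and use Lemma 2:

$$N\varepsilon^2\le C\big(A+Nrh^2\big).$$

If $C_0$ is large enough, the term $CNrh^2$ is at most $N\varepsilon^2/2$. Thus $N\le CA/\varepsilon^2$.

Repeat the construction on $[t_-,0]$, and intersect the two final subspaces. This gives a subspace $S'$ of codimension at most $CrA/\varepsilon^2$ on which $\mathcal E^\circ_t\le\varepsilon/2$ throughout $T$. If $\dim S'<r$, nothing remains to be proved. Otherwise the inequality in (15) holds for all $g\in S'$ and $t\in T$.

*Step 3: the mean is nearly piecewise linear.* Take $g\in S'$ with $g^{\mathsf T}\Sigma_0g=1$, and put

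$$f(t)=g\cdot m_t,\qquad K(t,\theta)=\log\mathbb E_{\mu_t}e^{\theta g\cdot w}.$$

By (F2) and (15),

$$0\le K(t,\theta)-\theta f(t)\le C\theta^2\qquad(|\theta|\le c).\tag{16}$$

By convexity in $\theta$, the tilted law proportional to $e^{\theta g\cdot w}\mu_t$ has relative entropy at most $K(t,2\theta)-2\theta f(t)$ from $\mu_t$. For $|\theta|\le c/2$, its mean $m_{t,\theta}$ therefore satisfies $\alpha|m_{t,\theta}-m_t|^2\le C$, by (8).

The likelihood $Le^{\theta g\cdot w}$ is log-concave, and its log evidence is $\ell+K$. Applying (9) to it gives $\ell''+K_{tt}\le\frac\alpha2|m_{t,\theta}|^2\le M+C$. Hence

$$K_{tt}\le\Lambda(t)\equiv\Delta(t)+M(t)+C .$$

The function $\Lambda$ does not depend on $g$ or $\theta$, and $h\int_T\Lambda\le CA$ by Lemma 2.

Cut $T$ into $n$ pieces of equal length, and also into $n$ pieces on which $\Lambda$ has equal integral. The common refinement has at most $2n$ endpoints, and each of its intervals $I$ satisfies $|I|\int_I\Lambda\le CA/n^2$.

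Let a hat denote linear interpolation in $t$ between these endpoints. On $I$, the difference $\hat K-K$ is the integral of $K_{tt}$ against a Green's function with values in $[0,|I|]$. So $\hat K-K\le CA/n^2$. With (16), this gives

$$\theta(\hat f-f)\le C\theta^2+CA/n^2 .$$

Take $\theta=\pm c'\varepsilon$ with $c'$ a small constant, and then $n=\lceil C'\sqrt A/\varepsilon\rceil$ with $C'$ a large constant. We obtain $|\hat f-f|\le\varepsilon/2$ on $T$.

*Step 4: the final subspace.* Let $S$ consist of those $g\in S'$ for which $g\cdot(m_t-m_0)=0$ at every endpoint. This adds at most $2n\le CA/\varepsilon^2$ to the codimension. For $g\in S$, the function $\hat f$ is the constant $g\cdot m_0$. So for standardized $G$ with rows in $S$,

$$|G(m_t-m_0)|=\max_{|a|=1}\,(G^{\mathsf T}a)\cdot(m_t-m_0)\le\varepsilon/2 .$$

Equations (14) and (4) complete the proof. ∎

The bound transfers to the cross-entropy of predictions for new data.

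**Corollary** *Suppose that new data $D_2$ depend on $w$ only through $y=Gw$, with $G$ as in Theorem 1, and that ${\rm KL}\big(P(D_2|y)\,\|\,P(D_2|y')\big)\le\frac\beta2|y-y'|^2$ for all $y,y'$. Then the relative entropy between the predictive distributions under $P_T$ and $\mu_0$, in either order, is at most $\beta\varepsilon^2/2$.*

**Proof:** Couple $y$ and $y'$ optimally, and use the joint convexity of relative entropy. ∎

For example, for $r$ logistic labels with logits $Xw$, one can take $\beta=\|X\Sigma_0X^{\mathsf T}\|_{\rm op}/4$.

### 6.3 Nearly all projections

A typical projection is accurate even if no direction is removed.

**Theorem 2** *Let $G=O\Sigma_0^{-1/2}$, where $O$ is a uniformly random $r\times k$ matrix with orthonormal rows. For every log-concave likelihood and every $t\in T$,*

$$\mathbb E_G\,\mathcal E_t(G)^2\le e^{C\sqrt A}\;r\,\big(h^2+1/k\big).$$

*The same bound holds for $\mathbb E_G\,W^2(GP_T,G\mu_0)$.*

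**Proof:** Apply Lemma 4 with $n=1$ and $F(y)=y^2$, and let $\eta\to0$. This gives $|\frac d{dt}\log g^{\mathsf T}\Sigma_tg|\le C\sqrt{\Delta+1}$ for every $g\ne0$. By Lemma 2, $\Sigma_t\preceq\lambda\Sigma_0$ on $T$, with $\lambda=e^{C\sqrt A}$.

Next apply Lemma 4 to $G_0=\Sigma_0^{-1/2}$. With (F6) and Lemma 2, and again letting $\eta\to0$, it gives $\mathcal E_t^\circ(G_0)^2\le C\lambda(A+kh^2)$.

By (1), Cauchy–Schwarz and Lemma 1, $|\Sigma_t^{-1/2}m_t'|^2\le{\rm Var}\,q\le k/2+M$. So Lemma 2 also gives $|G_0(m_t-m_0)|^2\le C\lambda(A+kh^2)$.

Now project an optimal coupling of $G_0\mu_t$ and $G_0\mu_0$ by $O$, and use $\mathbb E|Ox|^2=(r/k)|x|^2$. Since $A\ge1$, the factor $CA$ can be absorbed into the exponential. The last claim follows from (4). ∎

### 6.4 Optimality

**Theorem 3** *(a) If $\varepsilon<h\sqrt r/5$, the codimension in Theorem 1 cannot be bounded in terms of $r$, $\varepsilon$, $h$, $\gamma$ and $A$.*

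*(b) Let $h\le\frac12$, $h\sqrt r\le\varepsilon\le1$ and $A_0\ge C$. There are a log-concave likelihood and an interval of length $h$, with $A\le A_0$, for which every subspace with the property in Theorem 1 has codimension at least $c\,rA_0/\varepsilon^2$.*

**Proof:** A subspace of codimension at most $p-r$ meets any block of $p$ coordinates in dimension at least $r$.

For (a), append $p$ unmeasured parameters, with $p$ arbitrarily large. One endpoint of $T$ has $|t|\ge h/2$, and there (5) exceeds $h\sqrt r/5$.

For (b), use the funnel with $T=[0,h]$, $b=5\varepsilon/(h\sqrt r)$ and $p=\lfloor c'rA_0/\varepsilon^2\rfloor$. If $c'$ is small and $A_0$ is large, then $p\ge\max(6,2r)$, and $A\le A_0$ by (7). Also

$$\rho_h\ge1+\tfrac34bh>(1+\varepsilon/\sqrt r)^2 .$$

So for large $J$, every standardized $G$ that involves only $x$ has $\mathcal E_h(G)>\varepsilon$. The codimension must therefore exceed $p-r\ge p/2$. ∎

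For small $\varepsilon$, the order $r/\varepsilon^2$ is needed even for the averaged distribution $P_T$ under a flat prior. Take $b=C'\varepsilon/(h\sqrt r)$ and $p=\lfloor(bh)^{-2}\rfloor$ in the funnel. Then $A\le C$ and $\ell$ varies by at most $C$ over $T=[0,h]$. So the mean of $\rho_t$ given $t\in T$ is at least $1+cbh$. Comparing second moments gives $W(GP_T,G\mu_0)>\varepsilon$ throughout the $x$ block, once $C'$ and $J$ are large.

## 7 Discussion

Under MacKay's assumption (13), with $\kappa$ and $R$ fixed, the results have three consequences for every log-concave likelihood.

1. Accuracy $\varepsilon$ for all $r$-dimensional predictions costs $O(r/\varepsilon^2)$ exceptional directions, independently of $k$ and $\gamma$. A single direction suffices for Gaussian likelihoods, but not in general.
2. Since $k\ge\gamma$, a typical $r$-dimensional prediction has error $O(\sqrt{r/\gamma})$. For $r=1$, this is the rate that MacKay gave for the linear model.
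3. If $r=o(\gamma)$, the error tends to zero after $o(\gamma)$ directions are removed. Letting $R$ grow slowly makes the omitted mass $\pi(T^c)$ vanish as well. If $r/\gamma\to\infty$, then (6) shows that the error can diverge.

The recent result (F3) serves only to remove logarithms from Theorem 1. In Lemmas 3 and 4 it is applied to functions of at most $2n$ linear coordinates, where the earlier bound of Klartag (2023) gives the constant $C\log(2n)$. Step 2 applies to any initial segment of the failures. With that bound, Theorem 1 therefore holds with an extra factor $\log(2rA/\varepsilon)$ in both the codimension and the lower limit on $\varepsilon$.

The theorems do not assert that the evidence is sharply peaked for a particular data set; that must be read from the evidence curve, as in section 6.1. They also leave aside the error of a Laplace approximation to $\mu_0$, unknown noise levels, and multiple regularization constants. For likelihoods that are not log-concave, such as those of multilayer networks, section 3.4 shows that a sharp evidence peak cannot by itself justify fixing $\alpha$.

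## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008) *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition. Birkhäuser.

Balasubramanian, K., and Kasiviswanathan, S. (2026) A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Ball, K., Barthe, F., and Naor, A. (2003) Entropy jumps in the presence of a spectral gap. *Duke Math. J.* **119**: 41–63.

Bizeul, P., Klartag, B., and Lehec, J. (2026) Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Brascamp, H. J., and Lieb, E. H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**: 366–389.

Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014) *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004) The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214**: 410–427.

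Cordero-Erausquin, D., and Klartag, B. (2012) Interpolations, convexity and geometric inequalities. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050. Springer.

Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**: 532–569.

Eldan, R., and Klartag, B. (2014) Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **13**: 975–1007.

Herscovici, O., Livshyts, G. V., Rotem, L., and Volberg, A. (2023) Stability and the equality case in the B-theorem. arXiv:2305.17794.

Kass, R. E., and Steffey, D. (1989) Approximate Bayesian inference in conditionally independent hierarchical models. *J. Amer. Statist. Assoc.* **84**: 717–726.

Klartag, B. (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*. arXiv:2303.14938.

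Klartag, B., and Lehec, J. (2025) Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

Lee, S., and Deb, N. (2026) Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

MacKay, D. J. C. (1999) Comparison of approximate methods for handling hyperparameters. *Neural Computation* **11**: 1035–1068.

Petrone, S., Rousseau, J., and Scricciolo, C. (2014) Bayes and empirical Bayes: do they merge? *Biometrika* **101**: 285–302.

Putterman, E. (2026) Sharp stability for the (B)-theorem. arXiv:2608.08472.

Rizzelli, S., Rousseau, J., and Petrone, S. (2024) Empirical Bayes in Bayesian learning: understanding a common practice. arXiv:2402.19036.

Rousseau, J., and Szabó, B. (2017) Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45**: 833–865.

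Scott, J. G., and Berger, J. O. (2010) Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38**: 2587–2619.
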